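# Spectral Subspace Segmentation in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-expressive methods segment $N$ points in $\mathbb R^D$ by clustering an $N\times N$ affinity graph. We study the dense graphs of least squares regression (LSR) and noise-free low-rank representation (LRR), with squared coefficients as affinities. For every data matrix $X$ with nonzero columns, a randomized algorithm using $\tilde O(\mathrm{nnz}(X)+D^\omega)$ real arithmetic operations builds a sparse spectral approximation of the two-step affinity graph, with any constant relative error and any inverse-polynomial additive error. The two-step graph has the same normalized eigenvectors as the original. Our main tool sparsifies any graph with weights $|a_i^Tb_j|^p$, $0<p\le2$, in time nearly linear in the number of nonzeros of the vectors. We obtain input-sparsity-time segmentation of independent subspaces, exact without noise and approximate under a spectral gap condition. In contrast, under the randomized Strong Exponential Time Hypothesis, even finding the components of the graph of subspace segmentation via quadratic programming (SSQP) needs essentially quadratic time.

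## Introduction

Motion trajectories and images of faces often lie near a union of low-dimensional subspaces. Their analysis leads to the following problem.

**Definition 1.** *(Subspace Segmentation) The columns of $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$ are nonzero and lie in, or near, unknown subspaces $\mathcal S_1,\dots,\mathcal S_n$. Determine which columns belong to the same subspace. The subspaces are called independent if their sum is direct.*

The standard solution expresses the points in terms of each other, $X\approx XZ$, and applies spectral clustering to a graph built from $Z$. Wang et al. (2011) sought a computationally cheap method of this kind. We show that, for a classical choice of $Z$, both steps together cost little more than reading $X$ and inverting a $D\times D$ matrix.

Throughout, $r$ is the rank of $X$ and $\mathrm{nnz}(X)$ is its number of nonzero entries. The number $\omega>2$ is any exponent such that $D\times D$ matrices can be multiplied in $O(D^\omega)$ operations.

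### Prior work

**SSQP, LSR and LRR.** Sparse subspace clustering (Elhamifar and Vidal 2009) and LRR (Liu, Lin, and Yu 2010) obtain $Z$ from nonsmooth convex programs. To reduce their cost, Wang et al. (2011) proposed SSQP:

$$\min_Z\ \|XZ-X\|_F^2+\lambda\|Z^TZ\|_1\quad\text{s.t.}\quad Z\ge0,\ \ \mathrm{diag}(Z)=0. \tag{1}$$

They proved that its solution is block diagonal for orthogonal subspaces. LSR (Lu et al. 2012) drops the constraints and penalizes $\|Z\|_F^2$, which gives

$$Z_\lambda=X^T(XX^T+\lambda I)^{+}X. \tag{2}$$

The matrix $Z_0$ is the shape interaction matrix of Costeira and Kanade (1998) and the solution of noise-free LRR. It is block diagonal for independent subspaces.

Although $Z_\lambda$ has rank $r$, the affinities $|Z_{ij}|$ and $Z_{ij}^2$ can have much larger rank. Writing them down takes $N^2$ operations. For $N\ge D$, even the direct computation of a factorization of $Z_\lambda$ takes $O(ND^{\omega-1})$ operations, as does exact segmentation by elimination (Gear 1998).

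**Scalable methods.** Faster methods use greedy selection (You, Robinson, and Vidal 2016), sketched or sampled dictionaries (Traganitis and Giannakis 2018; Matsushima and Brbić 2019), direct factorization (Fan 2021), or landmarks (Chen and Cai 2011). They change the graph or dispense with it, and do not guarantee a spectral approximation of the original graph on arbitrary data. Input-sparsity time is known for regression and for fitting a single subspace (Clarkson and Woodruff 2013; 2015).

**Implicit graphs.** Two earlier results are closest to ours.

- Alman et al. (2020) sparsify the graph with weights $|x_i^Tx_j|$ in time almost linear in $N$ but polynomial in $D$.
- The Laplacian with weights $(Z_0)_{ij}^2$ also arises as a Hessian in computing radial isotropic position. Jambulapati, Li, and Tian (2025) approximate it, after regularization, within a factor $N^{o(1)}$. They use matrix-vector products that cost about $ND^{\omega-1}$ each.

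### Our contributions

Our upper bounds count real arithmetic operations and hold with high probability.

1. **Graphs with explicit factors.** For $0<p\le2$, the symmetrized graph with weights $|a_i^Tb_j|^p$ can be sparsified within a factor $1\pm\varepsilon$ in time nearly linear in the input size (Theorem 2). The time does not depend on the magnitudes of the entries.
2. **The graph of LSR and LRR.** For the affinity $(Z_\lambda)_{ij}^2$, we sparsify the two-step graph in time $\tilde O(\mathrm{nnz}(X)+D^\omega)$, with constant relative and inverse-polynomial additive error (Theorem 6). We never compute $Z_\lambda$, its factors, or $XX^T$. Up to the additive error, this approximates the original Laplacian within a factor $2+\varepsilon$.
3. **Segmentation.** The finest segmentation into independent subspaces takes time $\tilde O(\mathrm{nnz}(X)+r^\omega)$ (Theorem 9). Given a lower bound on the spectral gap, we also recover clusters of low conductance approximately, in time independent of their number (Theorem 10 and Corollary 11).
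4. **A barrier for SSQP.** Under the randomized Strong Exponential Time Hypothesis (SETH), the components of the graph of (1) cannot be found in time $N^{2-\varepsilon}$, even in polylogarithmic dimension (Theorem 12).

The two-step graph links two points when they use a common third point, as does the matrix $Z^TZ$ in (1). The main step of our proof shows that $\tilde O(r)$ well-chosen middle points suffice, and that the same points can replace the whole data set in the inverse in (2).

## Sparsifying Self-Expressive Graphs

We first fix notation and state the tools we use. We then treat graphs with explicit factors, remove the need for factors, and apply the results to segmentation.

### Formulation

For a symmetric matrix $K$, write $K(y)=y^TKy$. The notation $|K-K'|\preceq K''$ means $|K(y)-K'(y)|\le K''(y)$ for all $y$. A graph with weights $w_{ij}$ has Laplacian $L(y)=\sum_{i<j}w_{ij}(y_i-y_j)^2$. We write $[A,B]=AB-BA$.

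Time counts exact arithmetic operations, powers, comparisons, and draws from standard distributions. The notation $\tilde O$ hides powers of $\log(ND)$, and $\lesssim$ hides constants. "With high probability" means with probability at least $1-N^{-c}$, for any prescribed constant $c$. Every call to a subroutine uses fresh randomness.

We use the following known facts. Each holds with high probability.

**(F1)** *Stable sketches* (Indyk 2006). Fix $0<p\le2$ and a vector $v$. Take $O(\eta^{-2}\log N)$ independent vectors $\xi$ with independent symmetric $p$-stable entries. A fixed multiple of the median of $|v^T\xi|^p$ is within a factor $1\pm\eta$ of $\|v\|_p^p$.

**(F2)** *Matrix Bernstein inequality* (Tropp 2012). Let $A_s$ be independent mean-zero rectangular matrices with dimensions polynomial in $N$, and let $\varepsilon\le1$. If $\|A_s\|$, $\|\sum\mathbb EA_sA_s^T\|$ and $\|\sum\mathbb EA_s^TA_s\|$ are at most $\varepsilon^2/(C\log N)$, with $C$ a large constant, then $\|\sum A_s\|\le\varepsilon$.

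In particular, consider independent positive semidefinite forms, each at most $\varepsilon^2K/(C\log N)$, with total mean at most $K$. Their sum differs from its mean by at most $\varepsilon K$.

**(F3)** *Gaussian averaging.* The average of a positive semidefinite form over $O(\log N)$ independent copies of a centered Gaussian vector is within any prescribed constant factor of its mean.

**(F4)** *Laplacian solvers* (Kyng and Sachdeva 2016). Let $K$ be a Laplacian with $m$ edges plus a nonnegative diagonal, and let $b$ lie in its range. One can compute $K^+b$ with relative error $\zeta$ in the norm $\sqrt{K(\cdot)}$ in time $\tilde O((m+N)\log(1/\zeta))$, whatever the weights.

**(F5)** *Leverage scores and bases.* All the numbers $(Z_0)_{jj}$ can be estimated within a factor 2 in time $\tilde O(\mathrm{nnz}(X)+D^\omega)$ (Cohen et al. 2015). A set of $r$ independent columns can be found in time $\tilde O(\mathrm{nnz}(X)+r^\omega)$ (Cheung, Kwok, and Lau 2013).

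### Graphs with explicit factors

Fix $0<p\le2$. Given $a_i,b_i\in\mathbb R^D$ for $i\le N$, let $\mathcal G$ be the graph with weights

$$w_{ij}=\tfrac12\left(|a_i^Tb_j|^p+|a_j^Tb_i|^p\right)$$

and Laplacian $L$. Put $m_i=1+\mathrm{nnz}(a_i)+\mathrm{nnz}(b_i)$, $M=\sum_im_i$, and $\ell=\lceil\log_2N\rceil$.

**Theorem 2.** *For $0<\varepsilon<1$, one can compute in time $\tilde O(M/\varepsilon^2)$ a reweighted subgraph $H$ of $\mathcal G$ with $\tilde O(N/\varepsilon^2)$ edges such that, with high probability, $|L_H-L|\preceq\varepsilon L$.*

For example, take $a_i=x_i$, $b_j=(XX^T+\lambda I)^+x_j$ and $p=1$. For $N\ge D$, this sparsifies the usual affinity $|Z_\lambda|$ in total time $\tilde O(ND^{\omega-1}+ND/\varepsilon^2)$.

The proof uses three lemmas. The first samples a neighbor by descending a tree of row-sum estimates, as Bakshi et al. (2023) do for kernels.

**Lemma 3.** *Given $J\subseteq[N]$ and weights $\beta_j\ge0$, one can build a data structure in time $\tilde O(\sum_{j\in J}m_j)$ that, with high probability, supports each of the following operations for every $i$ in time $\tilde O(m_i)$.*

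*(a) Estimate $t_i=\sum_{j\in J}w_{ij}\beta_j$ within a factor 2.*

*(b) If $t_i>0$, draw an independent sample $j\in J$ from a distribution with $q_{ij}\ge w_{ij}\beta_j/(2t_i)$, and report $q_{ij}$ and $w_{ij}$.*

*(c) If $t_i>0$, find $j\in J$ with $w_{ij}\beta_j\ge t_i/(4N)$, and report $w_{ij}$.*

*Proof.* Place $J$ at the leaves of a binary tree of depth at most $\ell$. For each of $O(\log^3N)$ stable vectors $\xi$, store at every node the sums

$$\sum_j\xi_j\beta_j^{1/p}b_j\quad\text{and}\quad\sum_j\xi_j\beta_j^{1/p}a_j$$

over its leaves. Store all vectors sparsely, in search trees. Each level takes time $\tilde O(\sum_{j\in J}m_j)$.

Multiplying the stored vectors by $a_i$ and $b_i$, respectively, takes time $\tilde O(m_i)$. By (F1), this estimates the node's contribution to $t_i$ with relative error $1/(10\ell)$, simultaneously for all nodes and all $i$. The root gives (a).

For (b), descend with branch probabilities proportional to the estimates. Their product $q_{ij}$ is within a factor 2 of $w_{ij}\beta_j/t_i$. For (c), always take the likelier branch, so that $q_{ij}\ge2^{-\ell}\ge1/(2N)$. At the leaf, $w_{ij}$ is computed by $O(m_i)$ lookups. □

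The second lemma gives a crude approximation. It runs Borůvka's algorithm on sketches, an idea of Ahn, Guha, and McGregor (2012).

**Lemma 4.** *In time $\tilde O(M)$ one can find, with high probability, a spanning forest $F$ of $\mathcal G$ such that $L_F\preceq L\preceq N^3(4N)^\ell L_F$.*

*Proof.* Start from singleton trees. In each round, give the trees distinct $\ell$-bit labels. For each bit position and value, apply Lemma 3 with $\beta=1$ to the vertices having that value. Run operation (c) for the vertices having the opposite value. A vertex with an edge of weight $w$ leaving its tree thereby finds a leaving edge of weight at least $w/(4N)$.

Each tree selects the heaviest found edge incident with it, with ties broken in a fixed order. Merge along the selected edges. The number of trees with leaving edges at least halves, so $\ell$ rounds suffice.

We claim that after $t$ rounds each tree has a root with the following property. Any vertex with an edge of weight $w$ leaving the tree is joined to the root by tree edges of weight at least $w(4N)^{-t}$. This is trivial for $t=0$.

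In round $t+1$, let $i$ have an edge of weight $w$ leaving its old tree. Follow the selected edges from that tree. Their weights are nondecreasing and at least $w/(4N)$. They end at the unique edge of the merged tree that was selected from both sides. Fix one endpoint of that edge as the new root.

By induction, $i$ and the endpoints of the followed edges are joined to their old roots by edges of weight at least $w(4N)^{-t-1}$. Hence $i$ is joined to the new root by such edges, which proves the claim.

Apply this argument to both endpoints of an edge $ij$, in the round in which their trees merge. It gives a path in $F$ from $i$ to $j$ with all weights at least $w_{ij}(4N)^{-\ell}$. Cauchy–Schwarz yields

$$w_{ij}(y_i-y_j)^2\le N(4N)^\ell L_F(y).$$

Summing over the edges completes the proof. □

The third lemma carries out the resistance sampling of Spielman and Srivastava (2011) without listing the edges.

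**Lemma 5.** *Let $K\succeq L$ be the Laplacian of a given graph with $\tilde O(N)$ edges and the same components as $\mathcal G$. In time $\tilde O(M/\varepsilon^2)$ one can find a reweighted subgraph $H$ of $\mathcal G$ with $\tilde O(N/\varepsilon^2)$ edges such that, with high probability, $|L_H-L|\preceq\varepsilon K$.*

*Proof.* For $i,j$ in the same component, let $R_{ij}=K^+(e_i-e_j)$.

**Embedding.** Write $K=\Phi^T\Phi$, with $\Phi$ the weighted incidence matrix. For standard Gaussian $g$, the vector $y=K^+\Phi^Tg$ satisfies $\mathbb E(y_i-y_j)^2=R_{ij}$. By (F4), we can compute $y$ with an error $e$ satisfying $K(e)\le N^{-c}$. This changes $y_i-y_j$ by at most $N^{-c/2}\sqrt{R_{ij}}$.

By (F3), $O(\log N)$ such vectors, suitably scaled, give points $\phi_i$ with

$$2R_{ij}\le\|\phi_i-\phi_j\|^2\le8R_{ij}.$$

**Rectangles.** A rectangle is a matrix with entries $\alpha_i\beta_j\ge0$ on $I\times J$ and zero elsewhere, where $I$ and $J$ are disjoint.

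For each coordinate $y$ of the embedding, sort the vertices and split them into halves $I,J$ at a value $c$. Take the two rectangles on $I\times J$ with entries $(c-y_i)^2$ and $(y_j-c)^2$, together with their transposes. Then recurse in each half.

Every pair is split once, and its two entries sum to between $\frac12(y_i-y_j)^2$ and $(y_i-y_j)^2$. Thus the sum $\hat R$ of all rectangles is symmetric and satisfies $R_{ij}\le\hat R_{ij}\le8R_{ij}$ on the edges of $\mathcal G$. Each vertex occurs in $O(\log^2N)$ rectangles, so any $\hat R_{ij}$ can be evaluated in time $\tilde O(1)$.

**Peeling.** For $V\subseteq[N]$, the Laplacian $L_V$ of the induced subgraph has rank at most $|V|$ and satisfies $L_V\preceq K$. Therefore

$$\sum_{i<j\in V}w_{ij}R_{ij}=\mathrm{tr}(K^+L_V)\le|V|.$$

The loads $T_i=\sum_{j\in V}w_{ij}\hat R_{ij}$ consequently sum to at most $16|V|$ over $i\in V$.

Start with $V=[N]$. Build the structure of Lemma 3 on $J\cap V$ for every rectangle, and estimate each $T_i$ within a factor 2. Let $V'$ consist of the vertices whose estimate is at most 64. Then $|V'|\ge|V|/2$, and $T_i\le128$ on $V'$.

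For each $i\in V'$ and each rectangle contributing to $T_i$, draw $k=O(\varepsilon^{-2}\log N)$ samples by Lemma 3(b). For each sample $j$, add to $H$ the edge $ij$ with weight

$$\frac{w_{ij}\alpha_i\beta_j}{k\,q_{ij}\hat R_{ij}},$$

halved if $j\in V'$. Then replace $V$ by $V\setminus V'$ and repeat. There are $O(\log N)$ rounds.

Condition on the data structures. The samples are independent, and each edge has expected total weight $w_{ij}$. A sample's weight times $R_{ij}$ is at most $2T_i/k\le256/k$, so its Laplacian is at most $256K/k$. Now (F2) proves the approximation. A sample from row $i$ costs $\tilde O(m_i)$, which gives the time bound. □

*Proof of Theorem 2.* We use decreasing regularization, as in (Li, Miller, and Peng 2013; Kapralov et al. 2014). Maintain a sparse Laplacian $K$ with

$$L+\gamma L_F\preceq K\preceq3(L+\gamma L_F).$$

By Lemma 4, we can start with $\gamma=N^3(4N)^\ell$ and $K=2\gamma L_F$. Lemma 5 with accuracy $1/12$ gives $|L_H-L|\preceq\frac12(L+\frac\gamma2L_F)$. Hence $2L_H+\gamma L_F$ satisfies the invariant with $\gamma/2$ in place of $\gamma$.

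After $O(\log^2N)$ steps we have $\gamma\le1$, and so $K\preceq6L$. A last call to Lemma 5, with accuracy $\varepsilon/6$, finishes the proof. □

### The graph of LSR and LRR

Fix $\lambda\ge0$ and put $Z=Z_\lambda$. Let $W_{ij}=Z_{ij}^2$, including the diagonal. Let $d_i=\sum_jW_{ij}$ and $\Lambda=\mathrm{diag}(d_i)$. The one-step and two-step Laplacians are

$$L=\Lambda-W,\qquad L_2=\Lambda-W\Lambda^{-1}W.$$

By the Schur product theorem, $W\succeq0$. The eigenvalues $\mu$ of $\Lambda^{-1/2}W\Lambda^{-1/2}$ therefore lie in $[0,1]$. The two normalized Laplacians have eigenvalues $1-\mu$ and $1-\mu^2$, with the same eigenvectors in the same order. In particular,

$$L\preceq L_2\preceq2L,\qquad L_2\preceq\Lambda. \tag{3}$$

**Theorem 6.** *Let $X$ have nonzero columns, and let $\lambda\ge0$ and $0<\varepsilon,\delta<1$. In time*

$$\tilde O\big((\mathrm{nnz}(X)+D^\omega)(\varepsilon^{-4}+\log(1/\delta))\big)$$

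*one can compute a graph $H$ with $\tilde O(N/\varepsilon^4)$ edges and a diagonal matrix $\hat\Lambda$ such that, with high probability,*

$$|L_H-L_2|\preceq\varepsilon(L_2+\delta\Lambda),\qquad \tfrac12\Lambda\preceq\hat\Lambda\preceq2\Lambda.$$

For the analysis only, write $X=\Theta U$, where $U\in\mathbb R^{r\times N}$ has orthonormal rows. Denote its columns by $u_j$. Then

$$Z=U^TGU,\qquad G=\big(I+\lambda(\Theta^T\Theta)^{-1}\big)^{-1},\qquad0\prec G\preceq I.$$

The leverage scores $\tau_j=\|u_j\|^2$ sum to $r$. Since $d_i=\|Gu_i\|^2$, Cauchy–Schwarz gives

$$W_{ij}\le\tau_jd_i. \tag{4}$$

For $y\in\mathbb R^N$, put $Y=\mathrm{diag}(y)$. The contribution of the middle point $j$ to the two-step graph is the positive semidefinite form

$$C_j(y)=\min_{c\in\mathbb R}\|(Y-cI)Ze_j\|^2.$$

Direct computation shows that $\sum_jC_j=L_2$. Taking $c=0$ and using (4) gives $C_j\preceq\tau_j\Lambda$.

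For $0<\gamma\le1$, let $K_\gamma=L_2+\gamma\Lambda$. Call $h_1,\dots,h_N$ *$\gamma$-scores* if

$$h_j\ge\tau_j,\qquad C_j\preceq h_jK_\gamma,\qquad\sum_jh_j=O(r\log N).$$

Thus (F5) supplies 1-scores.

Sampling forms by their relative operator norms is a known device; see Basu et al. (2025). The next lemma shows that such a sample also suffices for the matrix inverse. This needs a separate argument, because an arbitrary small perturbation of the inverse could overwhelm a light cut.

**Lemma 7.** *Given $\gamma$-scores and $0<\varepsilon\le1/4$, one can compute in time $\tilde O(\varepsilon^{-4}(\mathrm{nnz}(X)+D^\omega))$ a $D\times D$ matrix $\tilde M$ and a graph $H$ with $\tilde O(N/\varepsilon^4)$ edges. With $\tilde Z=X^T\tilde MX$, the following hold with high probability.*

*(a) For every $y$ there is a matrix $\Delta$ with $\|\Delta\|_F^2\lesssim\varepsilon^2K_\gamma(y)$ such that, for all $j$ and $c$,*

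$$\Big|\|(Y-cI)\tilde Ze_j\|-\|(Y-cI)Ze_j\|\Big|\le2\varepsilon\|(Y-cI)Ze_j\|+\|\Delta u_j\|. \tag{5}$$

*(b) $|L_H-L_2|\preceq O(\varepsilon)K_\gamma$.*

*Proof.* Let $\pi_j=\min(1,C\varepsilon^{-2}h_j\log N)$, with $C$ large. Independently, set $s_j=1/\pi_j$ with probability $\pi_j$, and $s_j=0$ otherwise. Call $j$ a landmark if $s_j>0$. With high probability there are $\tilde O(r/\varepsilon^2)$ landmarks. Compute

$$\tilde M=\Big(\sum_js_jx_jx_j^T+\lambda I\Big)^+,$$

and compute $\tilde Mx_j$ for every landmark. This takes time $\tilde O(D^\omega/\varepsilon^2)$.

Put $E=\sum_j(s_j-1)u_ju_j^T$. By (F2),

$$\|E\|\le\varepsilon,\qquad\Big|\sum_js_jC_j-L_2\Big|\preceq\varepsilon K_\gamma. \tag{6}$$

Consequently $\tilde Z=U^T\tilde GU$, where

$$\tilde G=(G^{-1}+E)^{-1}=BG=GB^T,\qquad B=(I+GE)^{-1},\qquad\|B-I\|\le2\varepsilon.$$

**Decomposing the energy.** Let $Q=UYU^T$ and $\Gamma=(I-U^TU)YU^T$. For every $v\in\mathbb R^r$, orthogonality gives

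$$\|(Y-cI)U^Tv\|^2=\|\Gamma v\|^2+\|(Q-cI)v\|^2. \tag{7}$$

We have $[Q,G]=U[Y,Z]U^T$ and $\Gamma G=(I-U^TU)[Y,Z]U^T$. Also $\|[Y,Z]\|_F^2=2L(y)$. Hence

$$\|[Q,G]\|_F^2\le2K_\gamma(y),\qquad\|\Gamma G\|_F^2\le2K_\gamma(y). \tag{8}$$

**The sampling error almost commutes with $Q$.** We claim that, simultaneously for all $y$,

$$\|G[Q,E]G\|_F\le\varepsilon\sqrt{K_\gamma(y)}. \tag{9}$$

Consider the linear maps $\mathcal T_jy=G[Q,u_ju_j^T]G$. Equip their domain with the norm $\sqrt{K_\gamma(\cdot)}$ and their range with the Frobenius norm. Then (9) says that $\|\sum_j(s_j-1)\mathcal T_j\|\le\varepsilon$.

Let $c_j$ attain the minimum in $C_j(y)$. Put $v_j=Gu_j$ and

$$f_j=G(Q-c_jI)u_j=(Q-c_jI)Gu_j-[Q,G]u_j.$$

Then $\mathcal T_jy=f_jv_j^T-v_jf_j^T$. By (7), $\|f_j\|^2\le2C_j(y)+2\|[Q,G]u_j\|^2$. Together with (8), this gives

$$\|f_j\|^2\le6h_jK_\gamma(y),\qquad\sum_j\|f_j\|^2\le6K_\gamma(y).$$

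Moreover $\|v_j\|^2\le h_j$ and $\sum_jv_jv_j^T=G^2\preceq I$. It follows that $\|\mathcal T_j\|\le5h_j$ and

$$\sum_jh_j^{-1}\|\mathcal T_jy\|_F^2\le24K_\gamma(y).$$

For any $r\times r$ matrix $A$, we have $|\langle A,\mathcal T_jy\rangle|\le\|f_j\|(\|Av_j\|+\|A^Tv_j\|)$. Therefore

$$\sum_jh_j^{-1}\|\mathcal T_j^*A\|^2\le12\sum_j\big(\|Av_j\|^2+\|A^Tv_j\|^2\big)\le24\|A\|_F^2.$$

Both $|s_j-1|$ and $\mathrm{Var}(s_j)$ are at most $\varepsilon^2/(Ch_j\log N)$. All three hypotheses of (F2) hold, which proves (9).

**Proof of (a).** The identity $[Q,A^{-1}]=-A^{-1}[Q,A]A^{-1}$ gives

$$[Q,\tilde G]=B\big([Q,G]-G[Q,E]G\big)B^T.$$

Let $\Delta$ be the vertical stack of

$$\Delta_1=\Gamma G(B^T-I),\qquad\Delta_2=[Q,\tilde G]-B[Q,G].$$

By (8) and (9), $\|\Delta\|_F^2\lesssim\varepsilon^2K_\gamma(y)$. Expanding the commutators shows that

$$\Gamma\tilde Gu_j=\Gamma Gu_j+\Delta_1u_j,\qquad(Q-cI)\tilde Gu_j=B(Q-cI)Gu_j+\Delta_2u_j.$$

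Now (7) and the triangle inequality give (5).

**Proof of (b).** Define $\tilde C_j$ like $C_j$, with $\tilde Z$ in place of $Z$. Since (5) holds for every $c$,

$$\Big|\sqrt{\tilde C_j(y)}-\sqrt{C_j(y)}\Big|\le2\varepsilon\sqrt{C_j(y)}+\|\Delta u_j\|. \tag{10}$$

By (6), $\sum_js_j\|\Delta u_j\|^2\le2\|\Delta\|_F^2$. The triangle inequality in $\ell_2$ with weights $s_j$, together with (6), therefore yields

$$\Big|\sum_js_j\tilde C_j-L_2\Big|\preceq O(\varepsilon)K_\gamma. \tag{11}$$

It remains to sparsify $\sum_js_j\tilde C_j$. Create a new vertex for each landmark $j$, and join it to each point $i$ with weight $s_j(x_i^T\tilde Mx_j)^2$. Minimizing the Laplacian form of this bipartite graph over the values at the new vertices gives exactly $\sum_js_j\tilde C_j$.

This graph has explicit factors with $\mathrm{nnz}(X)+\tilde O(Dr/\varepsilon^2)$ nonzeros. Sparsify it by Theorem 2. The relative error $\varepsilon$ is preserved by the minimization.

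Finally, eliminate each new vertex by clique sampling, as in Kyng and Sachdeva (2016). Suppose its remaining edges have weights $z_1\le\dots\le z_m$. Minimization produces the clique with weights $z_iz_{i'}/\sum_lz_l$, in which the resistance between $i$ and $i'$ is at most $1/z_i+1/z_{i'}$.

For each $i$, draw $k=O(\varepsilon^{-2}\log N)$ partners $i'$ with probabilities proportional to $z_{i'}$. Whenever $i'>i$, add to $H$ the edge $ii'$ with weight $z_i/k$. The expectation is the clique, and each sample is at most $2/k$ times its Laplacian. By (F2) the relative error is at most $\varepsilon$. With (11), this proves (b) and the stated size and time bounds. □

The next lemma obtains scores for a finer scale. It succeeds because the graph has only $O(r)$ slowly mixing directions.

**Lemma 8.** *Suppose Lemma 7 has been run with $\gamma$-scores and a sufficiently small absolute constant $\varepsilon=\varepsilon_0$. In further time $\tilde O(\mathrm{nnz}(X)+D^2)$ one can compute, with high probability, $(\gamma/2)$-scores and a diagonal $\hat\Lambda$ with $\frac12\Lambda\preceq\hat\Lambda\preceq2\Lambda$. The constant in the bound on the sum of the new scores does not depend on the old scores.*

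*Proof.* A product with $\tilde Z$ costs $O(\mathrm{nnz}(X)+D^2)$. Taking $y=0$ and $c=1$ in (5) shows that $\|\tilde Ze_j\|$ is within a factor $1\pm2\varepsilon_0$ of $\sqrt{d_j}$. By (F3), $O(\log N)$ products with Gaussian vectors give $\hat\Lambda$.

Set $K=L_H+\gamma\hat\Lambda$. For small $\varepsilon_0$, Lemma 7(b) and (3) give

$$\tfrac14K_\gamma\preceq K\preceq3K_\gamma,\qquad K\preceq12\hat\Lambda.$$

**A smoothing filter.** By (4), $\mathrm{tr}(\Lambda^{-1}W)\le r$. At most $2r$ eigenvalues of $\Lambda^{-1}W$ exceed $1/2$, so $L_2\succeq\frac34\Lambda$ on a subspace of codimension at most $2r$. Thus the eigenvalues $\kappa_a$ of $\hat\Lambda^{-1}K/12$ lie in $(0,1]$, and all but $2r$ of them exceed a positive absolute constant.

Let $S=(I-\hat\Lambda^{-1}K/12)^k$, with $k=O(\log N)$ large enough. Diagonalization gives

$$\Lambda(y-Sy)\lesssim kK(y),\qquad K(Sy)\le K(y),\qquad\sum_a(1-\kappa_a)^{2k}\le2r+1. \tag{12}$$

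The first bound uses $(1-(1-\kappa)^k)^2\le k\kappa$.

**Bounding the scores.** Define

$$J_j(y)=\|[Y,\tilde Z]e_j\|^2=\|(Y-y_jI)\tilde Ze_j\|^2.$$

Clearly $\tilde C_j\preceq J_j$. Summing the squared bound from (5), with $c=y_j$, gives

$$\sum_jJ_j(y)\lesssim L(y)+\|\Delta\|_F^2\lesssim K(y). \tag{13}$$

Let $\zeta$ be a centered Gaussian vector with covariance $K^{-1}$, and let $\rho_j=\mathbb EJ_j(S\zeta)$. The largest eigenvalue of a positive semidefinite matrix is at most its trace, so $J_j(Sy)\le\rho_jK(y)$. By (12) and (13),

$$\sum_j\rho_j\lesssim\mathbb EK(S\zeta)=\sum_a(1-\kappa_a)^{2k}\lesssim r.$$

Inequality (10) implies $C_j(y)\lesssim J_j(y)+\tau_jK(y)$. Use this for $Sy$, and use $C_j\preceq\tau_j\Lambda$ for $y-Sy$. We obtain

$$C_j(y)\le2C_j(y-Sy)+2C_j(Sy)\lesssim(k\tau_j+\rho_j)K(y).$$

Since $K\preceq6K_{\gamma/2}$, a sufficiently large constant multiple of $k\tau_j+\rho_j+1/N$ gives $(\gamma/2)$-scores.

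**Computing the scores.** Write $K=\Phi^T\Phi$, with one row for each edge and each diagonal term. Using (F4), draw $O(\log N)$ vectors $\zeta=K^{-1}\Phi^Tg$, each with an error $e$ satisfying $K(e)\le N^{-2}$. By (12) and (13), $J_j(Se)\lesssim N^{-2}$.

For each computed $y=S\zeta$, estimate all column norms of $[Y,\tilde Z]$ by $O(\log N)$ products with Gaussian vectors. By (F3), averaging gives $\rho_j+1/N$ within a constant factor, simultaneously for all $j$. The estimates of $\tau_j$ were already computed at the start. □

*Proof of Theorem 6.* Run Algorithm 1. By Lemmas 7 and 8, the vector $h$ consists of $\gamma$-scores at the start of every iteration. There are $O(1+\log(1/\delta))$ iterations, each costing $\tilde O(\mathrm{nnz}(X)+D^\omega)$. The final call gives the approximation by Lemma 7(b).

If $\log(1/\delta)\le N^3$, a union bound covers all iterations. Otherwise the time bound allows us to form $L_2$ exactly and sparsify it directly. □

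> **Algorithm 1** Sparsifying the LSR/LRR graph
>
> **Input:** $X,\lambda,\varepsilon,\delta$. **Output:** $H,\hat\Lambda$.
>
> 1. Set $\gamma\leftarrow1$, and let $h_j$ be constant-factor overestimates of $\tau_j$.
> 2. While $\gamma>\delta$: run Lemma 7 with accuracy $\varepsilon_0$, update $h$ and $\hat\Lambda$ by Lemma 8, and halve $\gamma$.
> 3. Run Lemma 7 with accuracy a small constant multiple of $\varepsilon$.

### Solving the subspace segmentation problem

We begin with noise-free data. If the subspaces are independent and each $\mathcal S_a$ contains more than $\dim\mathcal S_a$ points in general position, the true segmentation is the finest one with independent spans.

**Theorem 9.** *Let $X$ have nonzero columns. With high probability, the finest partition of its columns into groups with mutually orthogonal spans can be found in time $\tilde O(\mathrm{nnz}(X))$. The finest partition into groups with independent spans can be found in time $\tilde O(\mathrm{nnz}(X)+r^\omega)$.*

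*Proof.* For the first statement, apply Lemma 4 with $a_i=b_i=x_i$.

For the second, use (F5) twice to find a nonsingular $r\times r$ submatrix $X_B$. Restrict $X$ to its $r$ rows, which preserves all dependencies among the columns. Join point $i$ to a basis column if the corresponding coordinate of $X_B^{-1}x_i$ is nonzero. This is the graph used by Gear (1998).

Its components use disjoint parts of the basis, so their spans are independent. Conversely, for any partition with independent spans, the basis splits into bases of the groups, so no edge joins different groups. The components are therefore the finest such partition.

The graph has explicit factors, namely the columns of $X$ and the rows of $X_B^{-1}$. Lemma 4 finds its components in time $\tilde O(\mathrm{nnz}(X)+r^2)$. □

For square $X$, the answer consists of singletons exactly when $X$ is nonsingular. Improving the exponent of $r$ would therefore give a faster singularity test.

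For general data, use the graph $W$ of Theorem 6. For a set $A$ of points, put $\mathrm{vol}(A)=\sum_{i\in A}d_i$. The *average conductance* of a partition $A_1,\dots,A_n$ is

$$\eta=\frac1n\sum_a\frac{L(\mathbf 1_{A_a})}{\mathrm{vol}(A_a)}.$$

The *error* of a labeling is the average, over the sets $A_a$, of the fraction of $\mathrm{vol}(A_a)$ that is mislabeled. Here the sets are matched to distinct labels in the best possible way.

Algorithm 2 filters logarithmically many random vectors, as in (Peng, Sun, and Zanetti 2015; Macgregor 2023). It then groups the points by sign patterns, following Charikar (2002).

> **Algorithm 2** Subspace segmentation in input-sparsity time
>
> **Input:** $X,\lambda,\gamma$. **Output:** a label for each point.
>
> 1. Run Algorithm 1 with $\varepsilon=1/4$ and $\delta=\gamma N^{-4}$.
> 2. Let $\mathcal L=\hat\Lambda^{-1/2}L_H\hat\Lambda^{-1/2}$, $k=\lceil4\log_2N\rceil$, and $\Psi=(I+4\mathcal L/\gamma)^{-k}$.
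> 3. For $k$ independent standard Gaussian vectors $g$, compute $\Psi g$ with error at most $N^{-3}$.
> 4. Label point $i$ by the $k$ signs of the computed values $(\Psi g)_i$.

**Theorem 10.** *Let $A_1,\dots,A_n$, with $n<N$, have average conductance $\eta$. Suppose the $(n+1)$-st smallest eigenvalue of $\Lambda^{-1}L$ is at least $\gamma>0$. Algorithm 2 runs in time $\tilde O((\mathrm{nnz}(X)+D^\omega)\log(2/\gamma))$, and its expected error is*

$$O\big(\sqrt{\eta/\gamma}\,\log^{3/2}N+1/N\big).$$

*Proof.* Step 3 consists of $k^2$ solves with $\hat\Lambda+4L_H/\gamma$. The time bound follows from Theorem 6 and (F4).

Let $\Pi$ be the orthogonal projector onto the span of the vectors $\hat\Lambda^{1/2}\mathbf 1_{A_a}$. By Theorem 6 and (3), the $(n+1)$-st smallest eigenvalue of $\mathcal L$ is at least $\gamma/4$, and $\mathrm{tr}(\mathcal L\Pi)\le n(5\eta+\delta)$. Since $I-\Psi\preceq4k\mathcal L/\gamma$,

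$$\|\Psi-\Pi\|_F^2=\mathrm{tr}\,\Psi^2-n+2\,\mathrm{tr}((I-\Psi)\Pi)\le N4^{-k}+\frac{8kn(5\eta+\delta)}\gamma. \tag{14}$$

The signs of $\Pi g$ are constant on each $A_a$, and they are independent fair bits across these sets. They give distinct reference labels except with probability at most $N^22^{-k}$.

Let $\Psi_i$ and $\Pi_i$ denote rows. A computed bit can differ from its reference only if

$$|\Pi_ig|\le2|(\Psi_i-\Pi_i)g|\quad\text{or}\quad|\Pi_ig|\le2N^{-3}.$$

The first event requires the hyperplane normal to $g$ to separate $\Pi_i$ from one of $\Pi_i\pm2(\Psi_i-\Pi_i)$. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. The total probability is therefore

$$O\big((\|\Psi_i-\Pi_i\|+N^{-3})/\|\Pi_i\|\big).$$

For $i\in A_a$, the number $\|\Pi_i\|^2$ is within a factor 4 of $d_i/\mathrm{vol}(A_a)$, and $\sum_i\|\Pi_i\|^2=n$. Sum over bits and points, and apply Cauchy–Schwarz. The expected error is $O(k\|\Psi-\Pi\|_F/\sqrt n+1/N)$. Now use (14). □

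Theorem 10 does not require independent subspaces or a model for the noise. For independent subspaces it gives the following guarantee against deterministic noise.

**Corollary 11.** *Let $X=X_0+\Xi$, where the columns of $X_0$ are nonzero and come from $n<N$ independent subspaces. Let $P$ be the projector onto the row space of $X_0$, and let $\sigma$ be the least nonzero singular value of $X_0$. Suppose the normalized Laplacian of the graph $P_{ij}^2$ has $(n+1)$-st smallest eigenvalue at least $\gamma_0>0$. Suppose also that, for some $0<\nu\le\sqrt{\gamma_0}/20$,*

$$\|\Xi\|\le\nu\sigma,\qquad\|\Xi e_i\|\le\nu\sigma\|Pe_i\|\quad\text{for all }i.$$

*Then Algorithm 2, with $\lambda=\nu\sigma^2$ and $\gamma=\gamma_0/8$, has expected error $O(\nu\gamma_0^{-1/2}\log^{3/2}N+1/N)$.*

*Proof.* Since $\gamma_0\le1$, every singular value of $X$ is either at most $\nu\sigma$ or at least $\sigma/2$. Hence $T=X^T(XX^T+\lambda I)^{-1}$ has norm at most $2/\sigma$.

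We have $(I-Z)X^T=\lambda T$ and $P=(X-\Xi)^T(X_0^+)^T$, so $\|(I-Z)P\|\le3\nu$. Also $Z(I-P)=T\Xi(I-P)$. Therefore

$$\|(Z-P)e_i\|\le\|T\Xi(e_i-Pe_i)\|+\|(I-Z)Pe_i\|\le7\nu\|Pe_i\|.$$

In particular, $d_i/P_{ii}\in[0.4,2]$. Since $P$ is block diagonal, the true partition has $\eta=O(\nu^2)$.

The same column bound gives

$$\tfrac12\|[Y,Z-P]\|_F^2\le98\nu^2\sum_iP_{ii}y_i^2.$$

On a subspace of codimension $n$ we have $\frac12\|[Y,P]\|_F^2\ge\gamma_0\sum_iP_{ii}y_i^2$. There, the triangle inequality gives

$$L(y)\ge(\sqrt{\gamma_0}-10\nu)^2\sum_iP_{ii}y_i^2\ge\tfrac{\gamma_0}8\Lambda(y).$$

Theorem 10 now applies. □

## Comparison with SSQP

The experiments of Wang et al. (2011) found SSQP faster than the implementations of sparse subspace clustering and robust LRR that they tested. Nevertheless, its graph is hard to compute in the worst case.

We use a theorem of Karthik and Manurangsi (2019). Under randomized SETH, for every $\varepsilon>0$ there is a constant $c$ such that the closest pair problem for $q$ points in $\{0,1\}^m$, with $m=(\log q)^c$, cannot be solved in time $O(q^{2-\varepsilon})$. In this section, time refers to the usual word RAM.

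**Theorem 12.** *Assume randomized SETH. For every rational $\lambda>0$ and every $\varepsilon>0$, there is a constant $c$ with the following property. No algorithm running in time $O(N^{2-\varepsilon})$ finds the connected components of $Z+Z^T$, for a minimizer $Z$ of (1), on all data with unit columns, rational entries of $O(\log N)$ bits, and $D\le(\log N)^c$.*

*Proof.* Pad a closest pair instance so that $m$ is a perfect square. Map its points to unit vectors $v_a\in\{\pm m^{-1/2}\}^m$. Their inner products lie on a grid of spacing $2/m$. For $0<t<1/2$, create the twins

$$x_a^\pm=(\sqrt{1-t}\,v_a,\ \pm\sqrt t).$$

For $Z\ge0$, the penalty $\|Z^TZ\|_1$ equals $\|Z\mathbf 1\|^2$. If $Z$ may link only twins, (1) separates into scalar problems. Its unique minimizer $\bar Z$ then gives each twin the coefficient $z=(1-2t)/(1+\lambda)$.

The derivative of the objective with respect to $Z_{ji}$, at $\bar Z$, is

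$$2\big(\lambda z-x_j^T(x_i-X\bar Ze_i)\big).$$

It vanishes for twins. Between the pairs indexed by $a\ne b$, its least value is

$$2\big(\lambda z-(1+z)t-(1-z)(1-t)v_a^Tv_b\big).$$

This has the sign of $\theta(t)-v_a^Tv_b$, where

$$\theta(t)=\frac{\lambda z-(1+z)t}{(1-z)(1-t)}.$$

The function $\theta$ is Lipschitz on $[0,1/2]$, with $\theta(0)=1$ and $\theta(1/2)=-1$. We can therefore place $\theta(t)$ strictly between any two consecutive grid values. Using the rational parametrization of the circle, we can also make $\sqrt t$ and $\sqrt{1-t}$ rational with $O(\log m)$ bits.

If every $v_a^Tv_b$ is below $\theta(t)$, all derivatives between different pairs are positive. By convexity, $\bar Z$ is then the only minimizer. If some $v_a^Tv_b$ exceeds $\theta(t)$, then $\bar Z$ is not optimal, so every minimizer links two different pairs.

The components distinguish these cases. Trying the $m$ gaps of the grid finds the closest pair distance, with only polylogarithmic overhead. □

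Any multiplicative spectral approximation determines the components. Theorem 12 therefore also rules out computing a sparse multiplicative approximation of the SSQP graph in strongly subquadratic time.

## Conclusions

The squared-coefficient graph of LSR and noise-free LRR is dense, yet it can be spectrally approximated in input-sparsity time on every data set. Given an inverse-polynomial lower bound on its spectral gap, its low-conductance clusters can be recovered approximately in the same time. Under randomized SETH, the graph of SSQP takes essentially quadratic time to compute.

The results have limits. The upper bounds count exact arithmetic operations, and we have not studied bit complexity or run experiments. Theorem 6 covers squared affinities, carries an additive error, and attains relative error $\varepsilon$ only for the two-step graph. Whether the one-step graph, or the affinity $|Z_\lambda|$, can be approximated to that accuracy in the same time remains open.
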